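# Rewarded soups beyond two diagonal quadratics: the exact price of interpolating weights fine-tuned on N rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Rewarded soups align a network with a user by fine-tuning one expert per reward and then averaging the experts' weights. Ramé et al. bounded the resulting loss of reward for two quadratic rewards with co-diagonalizable Hessians and a linear user. We remove these restrictions. For $N$ quadratic rewards with arbitrary Hessians that agree pairwise up to a factor $M$, the worst-case ratio between the regret of the best soup and the optimal regret is exactly
$$C_N=\Big(1+\frac{N-1}{N}\cdot\frac{(\sqrt M-1)^2}{\sqrt M}\Big)^2 .$$
No rule that only evaluates affine combinations of the experts does better. The soups approximate every Pareto point within the same factor on all rewards at once, which covers non-linear users. We also prove an additive bound for $N$ rewards that reduces to the original one when $N=2$. Finally, for smooth strongly concave rewards that need not be quadratic, we find the exact ratio for every $N$ and every preference.

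## 1 Introduction

A fine-tuned foundation model has to serve users who weigh several rewards differently, and one training run per user is too expensive. Building on model soups [2], Ramé et al. [1] proposed **rewarded soups** (RS). They train an expert $\theta_i$ for each reward $R_i$ and give each user a convex combination of the experts. The theoretical question is how much reward this gives up.

**The existing guarantee.** The main theoretical result of [1], their Lemma 3, considers two concave quadratic rewards with diagonal Hessians whose corresponding entries differ by a factor of at most $M$. Put $\Delta_1=R_1(\theta_1)-R_1(\theta_2)$ and $\Delta_2=R_2(\theta_2)-R_2(\theta_1)$. For the user reward $\mu_1R_1+\mu_2R_2$, the gap between the optimum and the best soup satisfies
$$\Delta R_\mu\le\frac{\mu_1^2\mu_2^2\,(M\Delta_1-\Delta_2)(M\Delta_2-\Delta_1)}{\big(M+\mu_1\mu_2(M-1)^2\big)(\mu_1\Delta_1+\mu_2\Delta_2)}.\tag{1}$$
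Equality holds when every curvature ratio is $M$ or $1/M$. A stronger theorem in these parameters must therefore cover more rewards or weaker assumptions.

**Towards many rewards.** Two positive definite forms can always be diagonalized in a common basis, but three usually cannot. The coordinatewise proof of (1) thus stops at $N=2$ for general Hessians, although the experiments of [1] use up to five rewards. The proof also needs the rewards to be exactly quadratic and the user to be linear. The authors list the last restriction among their limitations.

In this paper we determine the **exact price of weight interpolation**. Our contributions are the following.

- For $N$ quadratic rewards with arbitrary Hessians, we find the exact worst-case regret ratio (Theorem 1). We also extend (1) to all $N$, with a bound that is tight at the uniform preference (Theorem 2).
- For non-quadratic rewards, we find the exact ratio at every preference when curvature is measured in a common metric (Theorem 3). We also give bounds without a common metric (Theorem 4).
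- We deduce that the soups cover the whole Pareto front up to a constant factor, which is optimal in the settings of Theorems 1 and 3 (Corollary 1).

Section 3 constructs the worst cases. The upper bounds are proved in the supplementary material.

## 2 Rewarded soups with N rewards

### 2.1 Experts, soups and regrets

Fix $N\ge2$ and $M>1$, and let $\mathcal S_N$ be the probability simplex. Each reward $R_i:\mathbb R^d\to\mathbb R$ is maximized by an expert $\theta_i$. Its **regret** is $L_i(\theta)=R_i(\theta_i)-R_i(\theta)\ge0$. For a preference $\mu\in\mathcal S_N$ and coefficients $\lambda\in\mathcal S_N$, put
$$L_\mu=\sum_i\mu_iL_i,\qquad L_\mu^*=\min_\theta L_\mu(\theta),\qquad \bar\theta_\lambda=\sum_i\lambda_i\theta_i .$$
The gap in (1) is $\Delta R_\mu=\min_\lambda L_\mu(\bar\theta_\lambda)-L^*_\mu$. An inequality $L_\mu(\bar\theta_\mu)\le C L_\mu^*$ therefore gives $\Delta R_\mu\le (C-1)L^*_\mu$, and does so with the untuned choice $\lambda=\mu$. We write $\|x\|_H^2=x^\top Hx$, and $\preceq$ for the positive semidefinite order.

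### 2.2 Bounding the suboptimality of the soups

#### 2.2.1 Quadratic rewards with arbitrary Hessians

**Assumption 1 (Comparable Hessians).** $L_i(\theta)=\|\theta-\theta_i\|^2_{H_i}$, where the $H_i$ are positive definite and $H_i\preceq MH_j$ for all $i,j$.

For two diagonal matrices, this is the assumption behind (1), with the same $M$.

Let $k=\frac12(\sqrt M+1/\sqrt M)$, and let $G$ be the $N\times N$ matrix with $1$ on the diagonal and $k$ elsewhere. Define
$$\rho_\mu=\text{largest eigenvalue of }\big(\sqrt{\mu_i\mu_j}\,G_{ij}\big)_{i,j},\qquad C(\mu)=(2\rho_\mu-1)^2 .$$
Testing with the unit vector $(\sqrt{\mu_i})_i$ gives $\rho_\mu\ge\mu^\top G\mu\ge1$. The last inequality is strict unless $\mu$ is a vertex. For $N=2$ we have $\rho_\mu(\rho_\mu-1)=\mu_1\mu_2(k^2-1)$, so $C(\mu)=1+\mu_1\mu_2(M-1)^2/M$.

**Theorem 1 (Exact regret ratio).** *Under Assumption 1, for every $\mu\in\mathcal S_N$,*
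$$L_\mu(\bar\theta_\mu)\le C(\mu)\,L^*_\mu,\qquad C(\mu)\le C_N:=\Big(1+\frac{N-1}{N}\cdot\frac{(\sqrt M-1)^2}{\sqrt M}\Big)^2 .\tag{2}$$
*These bounds are optimal for all $N$ and $M$, already in dimension $d=N$:*

1. *For every $\mu$ that is not a vertex, some instance has $L_\mu(\bar\theta_\mu)=C(\mu)L_\mu^*>0$.*
2. *For uniform $\mu$, some instance has $\min_\lambda L_\mu(\bar\theta_\lambda)=C_NL_\mu^*>0$.*
3. *Consider any rule, possibly randomized, that knows the experts and the values of all rewards on their affine hull, and outputs a point of $\mathbb R^d$. For uniform $\mu$, its expected regret is at least $C_NL^*_\mu>0$ on some instance.*

Like (1), the next bound depends on the rewards only through $M$ and the cross-evaluations $\Delta_{ij}=R_i(\theta_i)-R_i(\theta_j)$.

**Theorem 2 (Additive bound).** *Under Assumption 1, suppose all $\mu_i>0$. Choose any $\lambda\in\mathcal S_N$ and any numbers $\pi_{ij}>0$, $i\ne j$, with $\sum_{j\ne i}\pi_{ij}=\mu_i$. Then, summing over ordered pairs,*
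$$\Delta R_\mu\le L_\mu(\bar\theta_\lambda)-L^*_\mu\le\sum_{i\ne j}\frac{M\Delta_{ij}-\Delta_{ji}}{M^2-1}\cdot\frac{(M\mu_i\lambda_j-\mu_j\lambda_i)^2}{M\pi_{ij}+\pi_{ji}}.\tag{3}$$
*For $N=2$, the minimum of the right side over $\lambda$ is the right side of (1). For uniform $\mu$, with $\bar\Delta$ the mean of the $\Delta_{ij}$ over $i\ne j$,*
$$\Delta R_\mu\le\Big(\frac{N-1}{N}\cdot\frac{M-1}{M+1}\Big)^2\bar\Delta .\tag{4}$$
*For every $N$ and $M$, some instance with $\bar\Delta>0$ attains (4).*

#### 2.2.2 Non-quadratic rewards

**Assumption 2 (Common metric).** The $L_i$ are $C^2$, and some positive definite $H$ satisfies $H\preceq\frac12\nabla^2L_i(\theta)\preceq MH$ for all $i$ and $\theta$.

This is the usual class of smooth strongly concave rewards with condition number $M$, in any Euclidean norm. Put $K(s)=1+s(1-s)(M-1)^2/M$, so that $K(1/2)=C_2=(M+1)^2/(4M)$.

**Theorem 3 (Exact ratio for non-quadratic rewards).** *Under Assumption 2, for every $\mu\in\mathcal S_N$,*
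$$L_\mu(\bar\theta_\mu)\le K(t)\,L^*_\mu,\qquad t=\max\{\tfrac12,\mu_1,\dots,\mu_N\}.$$
*For every $\mu$ that is not a vertex, some quadratic instance with $d=3$ has $\min_\lambda L_\mu(\bar\theta_\lambda)=K(t)L_\mu^*>0$.*

**Remark 1.** Co-diagonalizable Hessians that satisfy Assumption 1 also satisfy Assumption 2: take for $H$ their entrywise minimum in the common basis. Their ratio is thus at most $C_2$ for every $N$. Since $C_N>C_2$ for $N\ge3$, the diagonal model underestimates the worst case as soon as there are three rewards.

Our last assumption contains both previous ones.

**Assumption 3 (No common metric).** The $L_i$ are $C^2$ with positive definite Hessians. There is $\kappa\in[1,M]$ such that, for all $i,j,\theta,\theta'$,
$$\nabla^2L_i(\theta)\preceq M\,\nabla^2L_j(\theta'),\qquad \nabla^2L_i(\theta)\preceq\kappa\,\nabla^2L_i(\theta').$$

The second condition follows from the first when $\kappa=M$. Taking $\kappa=1$ gives Assumption 1.

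**Theorem 4.** *Under Assumption 3, with $\gamma=\sqrt{\kappa M}$, for every $\mu\in\mathcal S_N$,*
$$L_\mu(\bar\theta_\mu)\le\min\Big\{1+\kappa^2\big(C(\mu)-1\big),\ \frac{(1+\gamma M)^2}{M(1+\gamma)^2}\Big\}\,L^*_\mu .\tag{5}$$
*If $N=2$, the sharp bound $L_\mu(\bar\theta_\mu)\le C(\mu)L_\mu^*$ holds for every $\kappa$.*

**Remark 2.** At $\kappa=1$, the two constants in (5) are $C(\mu)$ and $C_\infty:=\lim_N C_N=(\sqrt M+1/\sqrt M-1)^2$. For every $\kappa$, the second constant is less than $M$. Since $C_\infty/M\to1$ as $M\to\infty$, it is asymptotically optimal among bounds that hold for all $N$.

#### 2.2.3 Consequences for Pareto coverage and non-linear users

The second working hypothesis of [1] is that the soups cover the Pareto front. We prove an approximate version, in the multiplicative sense of [17].

**Corollary 1 (Pareto coverage).** *For every $\theta\in\mathbb R^d$ there is a single $\lambda\in\mathcal S_N$ such that*
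$$L_i(\bar\theta_\lambda)\le C\,L_i(\theta)\quad\text{for all } i .$$
*Here $C=C_N$ under Assumption 1 and $C=C_2$ under Assumption 2, and both values are optimal. Under Assumption 3, one may take the constant in (5) with $C_N$ in place of $C(\mu)$.*

Suppose a user minimizes $U(L_1,\dots,L_N)$, where $U$ is nondecreasing in each argument and positively homogeneous of degree one. By Corollary 1, some soup is within a factor $C$ of that user's optimum. Examples are weighted $\ell_p$ norms and the worst weighted regret $\max_i w_iL_i$.

## 3 Worst cases

This section proves the optimality claims in Theorems 1 to 3. We write $e_i$ for the standard basis, $\mathbf 1$ for the all-ones vector, and $\bar H=\sum_i\mu_iH_i$.

### 3.1 Theorem 1: a regular simplex in hyperbolic space

**Hessians.** The matrix $G=k\mathbf 1\mathbf 1^\top-(k-1)I$ has one positive and $N-1$ negative eigenvalues. Put
$$S_i=2e_ie_i^\top G-I,\qquad H_i=GS_i=2Ge_ie_i^\top G-G .$$
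Since $e_i^\top Ge_i=1$, we have $S_i^2=I$, and $G$ is negative definite on the $G$-orthogonal complement of $e_i$. For $y$ in that complement, $\|se_i+y\|^2_{H_i}=s^2-y^\top Gy$. Hence $H_i$ is positive definite.

Fix $i\ne j$. The form $G$ is nondegenerate on the plane spanned by $e_i,e_j$, because $k\neq1$. The $G$-orthogonal complement of this plane is also orthogonal to it for $H_i$ and $H_j$, and both forms equal $-G$ on the complement. On the plane, their matrices are
$$\begin{pmatrix}1&k\\k&2k^2-1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}2k^2-1&k\\k&1\end{pmatrix}.$$
There $H_j^{-1}H_i$ has determinant $1$ and trace $4k^2-2=M+1/M$, so its eigenvalues are $M$ and $1/M$. Thus $H_i\preceq MH_j$.

**Experts.** Let $c=2\rho_\mu-1>1$, and let $x$ be a unit eigenvector for $\rho_\mu$. The vector $w=(\sqrt{\mu_i/\rho_\mu}\,x_i)_i$ satisfies $\operatorname{diag}(\mu)Gw=\rho_\mu w$ and $w^\top Gw=1$. Take $\theta_i=S_iw$. Then
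$$\bar\theta_\mu=cw,\qquad H_i\theta_i=Gw,\qquad \bar Hw=G\bar\theta_\mu=cGw .$$
It follows that $L_\mu(\theta)=\theta^\top\bar H\theta-2\theta^\top Gw+c$, which is minimized at $w/c$. Therefore
$$L^*_\mu=c-1/c,\qquad L_\mu(\bar\theta_\mu)=c^3-c=c^2L^*_\mu .$$
This proves part 1.

**Uniform preference.** Now $w$ is a multiple of $\mathbf 1$, $\rho_\mu=k-(k-1)/N$ and $c^2=C_N$. The function $L_\mu$ is convex and invariant under permutations of the coordinates. All experts lie in the hyperplane $A$ through $\bar\theta_\mu$ orthogonal to $\mathbf 1$. Averaging any point of $A$ over all permutations gives $\bar\theta_\mu$, so $\bar\theta_\mu$ minimizes $L_\mu$ on $A$. This proves part 2.

Let $\sigma$ be the Euclidean reflection in $A$. The regrets $L_i\circ\sigma$ satisfy Assumption 1. They have the same experts, the same optimal value and the same values on $A$ as the $L_i$. Set $R_i(\theta_i)=0$ in both instances. A rule as in part 3 then has the same output distribution on both. For every output $\theta$, convexity gives
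$$L_\mu(\theta)+L_\mu(\sigma\theta)\ge2L_\mu\Big(\frac{\theta+\sigma\theta}2\Big)\ge2C_NL^*_\mu ,$$
because the midpoint lies in $A$. Taking expectations proves part 3. ∎

### 3.2 Theorem 2: rank-one perturbations of a shared Hessian

In $\mathbb R^N$, let $\Pi=I-\mathbf 1\mathbf 1^\top/N$, and take
$$\theta_i=e_i,\qquad H_i=(M-1)^2e_ie_i^\top+2M\,\Pi .$$
These matrices are positive definite. For $i\neq j$, the inequality $2x^\top\Pi x\ge(x_i-x_j)^2$ gives
$$\frac{x^\top(MH_j-H_i)x}{M-1}\ge M(x_i-x_j)^2+(M-1)(Mx_j^2-x_i^2)=(x_i-Mx_j)^2 .$$
So Assumption 1 holds, and $\Delta_{ij}=(M-1)^2+4M=(M+1)^2$.

Let $\mu$ be uniform. By symmetry and convexity, the best soup is $\mathbf 1/N$ and the optimum is a multiple of $\mathbf 1$. Since
$$L_\mu(s\mathbf 1)=(M-1)^2(s-1)^2+2M(1-1/N),$$
the gap is $(M-1)^2(1-1/N)^2$. This is equality in (4). ∎

### 3.3 Theorem 3: a polygon of stiff directions

Let $u\in\mathbb R^3$ be a unit vector. We choose unit vectors $b_i\perp u$ as follows.

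- If $t=1/2$, choose them so that $\sum_i\mu_ib_i=0$. To do so, merge the two smallest weights until at most three remain. No weight ever exceeds $1/2$, so the remaining weights are the sides of a possibly degenerate triangle.
- If $t>1/2$, say $t=\mu_1$, take $b_i=-b_1$ for all $i>1$.

Put $n_i=(u+b_i)/\sqrt2$, $H_i=I+(M-1)n_in_i^\top$ and $\theta_i=H_i^{-1}u$. The quadratic regrets $L_i=\|\cdot-\theta_i\|^2_{H_i}$ satisfy Assumption 2 with $H=I$. Every expert has $u^\top\theta_i=h:=(M+1)/(2M)$, so
$$L_\mu(\theta)=\theta^\top\bar H\theta-2u^\top\theta+h,\qquad L^*_\mu=h-q,\quad\text{where } q=u^\top\bar H^{-1}u .$$
Every soup $\theta$ has $u^\top\theta=h$, hence $\theta^\top\bar H\theta\ge h^2/q$ by Cauchy–Schwarz. Thus $L_\mu(\theta)\ge(h/q)L_\mu^*$.

If $t=1/2$, then $\bar Hu=\frac{M+1}{2}u$. If $t>1/2$, then $u=(n_1+n_2)/\sqrt2$, where $n_1,n_2$ are orthonormal eigenvectors of $\bar H$ with eigenvalues $1+t(M-1)$ and $1+(1-t)(M-1)$. In both cases $q=(M+1)/(2MK(t))$. So $h/q=K(t)>1$ and $L^*_\mu>0$, which matches the upper bound. ∎

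### 3.4 Size of the constants

The last column is what classical inequalities give directly under Assumption 1 for general $N$ (see Remark 3).

| $M$ | $C_2$ | $C_3$ | $C_5$ | $C_\infty$ | $\min\{M,\frac{(M^2+1)^2}{4M^2}\}$ |
|---|---|---|---|---|---|
| 2 | 1.125 | 1.168 | 1.204 | 1.257 | 1.563 |
| 4 | 1.563 | 1.778 | 1.960 | 2.250 | 4 |
| 10 | 3.025 | 3.943 | 4.765 | 6.143 | 10 |

## 4 Related work

The closest **guarantee for soups** is (1), and we take the setting and the parameter $M$ from [1]. Shi et al. [3] show that parameter merging can fail to be optimal. Xie et al. [4] show, for two isotropic quadratics, that experts trained on mixed rewards beat the untuned soup on an interval of preferences. Chow et al. [5] bound the suboptimality of mixed logits under linear representation assumptions, and note that their bound is not tight. Cao et al. [6] bound merging errors through the smallest ball enclosing the experts' hidden states. Curvature-aware merges [7, 8] use information that part 3 of Theorem 1 excludes.

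In **convex optimization**, Pareto sets of quadratics are described in [9, 10], and the possible minimizers of a sum with known individual minimizers in [11]. The error of one-shot averaging is bounded in [12] in terms of smoothness and the spread of the minimizers. We know of no earlier determination of the worst-case regret ratio under Assumption 1 for $N\ge3$, or under Assumption 2 for non-quadratic rewards.

For quadratics, the problem is a **reverse arithmetic–harmonic mean inequality** for matrices (Remark 3). Two cases of Theorem 3 for quadratic rewards therefore follow from known results. The case $t=1/2$ follows from the operator Kantorovich inequality (see [13]), and the case $N=2$ from the weighted inequality of Fujii, Nakamoto and Sugiyama [14]. Those results assume common lower and upper bounds on the matrices, whereas Theorem 1 only compares them in pairs.

Several of our **tools** are classical. The relation between a projection, its symmetric part and the angle between its range and kernel is studied by Buckholtz [15]. The matrices of Section 3.1 are majorants of an indefinite form in the sense of Hermite and Siegel, and the regular simplex plays the same role as in Jung's theorem. The chord bound in Appendix B is the Edmundson–Madansky inequality, which also underlies the Bhatia–Davis inequality used in [1]. Lemma 1 serves the same purpose as the interpolation inequalities for smooth strongly convex functions [16], but needs curvature bounds in only two directions.

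## 5 Discussion: limitations and open questions

Our results assume **concave rewards and exact experts**. They describe a single basin of the reward landscape and do not explain why fine-tuned networks share one. We have not measured $M$ on real networks, where it may be large. Corollary 1 is unchanged when each reward is multiplied by its own positive constant, so there $M$ may be computed after the most favourable rescaling.

Some **exact values remain open** for $N\ge3$. Under Assumption 1 with a fixed non-uniform preference, $C(\mu)$ is exact for $\lambda=\mu$, but we only prove that it is an upper bound for tuned $\lambda$. We do not claim that (3) is tight for every table $(\Delta_{ij})$. We also do not know the exact ratio under Assumption 3 when $\kappa>1$.

## 6 Conclusion

With $N$ quadratic rewards, weight interpolation multiplies the optimal regret by at most $C_N$, and this factor is attained. It increases with $N$ but stays bounded, and it applies to the whole Pareto front. When curvature is controlled in a common metric, neither additional rewards nor non-quadratic rewards raise the worst case above $C_2$.

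---

# Supplementary material

- Appendix A proves the upper bound in Theorem 1.
- Appendix B proves the upper bounds in Theorem 2.
- Appendix C proves the upper bounds in Theorems 3 and 4.
- Appendix D proves Corollary 1.

Under each assumption, $L_\mu$ is strongly convex and has a minimizer $\theta^*$. Throughout, we put
$$a_i=\bar\theta_\mu-\theta_i,\qquad p=\theta^*-\bar\theta_\mu,\qquad z_i=a_i+p=\theta^*-\theta_i .$$
Note that $\sum_i\mu_ia_i=0$.

## A Proof of Theorem 1

*Proof.* We first bound the quadratic form of the averaging map. We then turn this into a bound on an angle, and finally maximize over $\mu$.

**First step.** Fix $i\ne j$. In a suitable basis, $H_j=I$ and $H_i=\operatorname{diag}(\eta_l)$ with $\eta_l\in[1/M,M]$. On this interval, $(1+\eta)/2\le k\sqrt\eta$. Cauchy–Schwarz then gives, for all $x,x'\in\mathbb R^d$,
$$x^\top\frac{H_i+H_j}{2}\,x'\le G_{ij}\,\|x\|_{H_i}\|x'\|_{H_j}.\tag{6}$$
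This also holds for $i=j$, where $G_{ii}=1$.

Equip $(\mathbb R^d)^N$ with the positive semidefinite form $\langle y,y'\rangle=\sum_i\mu_iy_i^\top H_iy'_i$ and its seminorm $\|\cdot\|$. Let $P$ replace every component of $y$ by $\sum_j\mu_jy_j$. Symmetrizing in $i,j$ and applying (6),
$$\langle y,Py\rangle=\sum_{i,j}\mu_i\mu_j\,y_i^\top\frac{H_i+H_j}2\,y_j\le\sum_{i,j}\mu_i\mu_jG_{ij}\|y_i\|_{H_i}\|y_j\|_{H_j}\le\rho_\mu\|y\|^2 .\tag{7}$$
The last inequality applies the definition of $\rho_\mu$ to the vector $(\sqrt{\mu_i}\|y_i\|_{H_i})_i$.

**Second step.** Let $\mathbf a=(a_1,\dots,a_N)$ and $\mathbf p=(p,\dots,p)$. Then $P\mathbf a=0$ and $P\mathbf p=\mathbf p$. Moreover, $\|\mathbf a\|^2=L_\mu(\bar\theta_\mu)$ and $\|\mathbf a+\mathbf p\|^2=L^*_\mu$.

Applying (7) to $y=\mathbf p+s\mathbf a$ gives, for all real $s$,
$$(\rho_\mu-1)\|\mathbf p\|^2+(2\rho_\mu-1)\,s\,\langle\mathbf p,\mathbf a\rangle+\rho_\mu s^2\|\mathbf a\|^2\ge0 .$$
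The discriminant is therefore nonpositive, which means
$$|\langle\mathbf p,\mathbf a\rangle|\le r\|\mathbf p\|\|\mathbf a\|,\qquad r^2=\frac{4\rho_\mu(\rho_\mu-1)}{(2\rho_\mu-1)^2}=1-\frac1{C(\mu)} .$$
Hence
$$L_\mu^*\ge\|\mathbf a\|^2-2r\|\mathbf a\|\|\mathbf p\|+\|\mathbf p\|^2\ge(1-r^2)\|\mathbf a\|^2 .\tag{8}$$
This is the first inequality in (2).

**Third step.** Let $x\in\mathbb R^N$ be a unit vector and put $T=\sum_i\sqrt{\mu_i}x_i$. Cauchy–Schwarz gives $T^2\le1$ and $\sum_i\mu_ix_i^2\ge T^2/N$. Thus
$$\sum_{i,j}\sqrt{\mu_i\mu_j}\,G_{ij}x_ix_j=kT^2-(k-1)\sum_i\mu_ix_i^2\le k-\frac{k-1}N .$$
So $2\rho_\mu-1\le1+2(k-1)(N-1)/N$. Since $2(k-1)=(\sqrt M-1)^2/\sqrt M$, we obtain $C(\mu)\le C_N$. ∎

**Remark 3 (Matrix form).** Fix the Hessians and $\mu$. Let $B=\sum_i\mu_iH_i^{-1}$, and let $\Lambda$ be the largest eigenvalue of $\bar HB$. Then $\Lambda$ is the least $C\geq 1$ such that $L_\mu(\bar\theta_\mu)\le CL^*_\mu$ for all positions of the experts.

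To see this, put $u=B^{-1}p$. Then $\langle\mathbf p,\mathbf a\rangle=\sum_i\mu_i(H_ip-u)^\top a_i$, and
$$0\le\sum_i\mu_i\|H_ip-u\|^2_{H_i^{-1}}=p^\top(\bar H-B^{-1})p\le(1-1/\Lambda)\|\mathbf p\|^2 .$$
The display holds for any vector $p$, so $\Lambda\ge1$. Cauchy–Schwarz now gives (8) with $r^2=1-1/\Lambda$. Conversely, if $\bar HBv=\Lambda v$ with $v\ne0$, the experts $\theta_i=H_i^{-1}v$ give $L_\mu(\bar\theta_\mu)=(\Lambda-1)v^\top Bv$ and $L^*_\mu=(1-1/\Lambda)v^\top Bv$.

The bound (2) is thus equivalent to the sharp inequality
$$\sum_i\mu_iH_i\preceq C(\mu)\Big(\sum_i\mu_iH_i^{-1}\Big)^{-1}\qquad\text{whenever } H_i\preceq MH_j\text{ for all }i,j.$$
For comparison, the Kantorovich inequality gives $\Lambda\le(m+1)^2/(4m)$ when $H\preceq H_i\preceq mH$ for all $i$. It applies here with $H=H_1/M$ and $m=M^2$. Averaging $H_i^{-1}\preceq M\bar H^{-1}$ gives $\Lambda\le M$. These two bounds form the last column of the table in Section 3.4.

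## B Proof of Theorem 2

*Proof.* We split the gap over pairs of rewards, bound each pair in its own basis, and then specialize.

**First step.** Let $g=\frac12\nabla L_\mu(\bar\theta_\lambda)=\sum_i\mu_iH_i(\bar\theta_\lambda-\theta_i)$. Then $g=\sum_{i<j}g_{ij}$ and $\bar H=\sum_{i<j}A_{ij}$, where
$$g_{ij}=(\mu_i\lambda_jH_i-\mu_j\lambda_iH_j)(\theta_j-\theta_i),\qquad A_{ij}=\pi_{ij}H_i+\pi_{ji}H_j .$$
The maximum of a sum is at most the sum of the maxima, so
$$L_\mu(\bar\theta_\lambda)-L_\mu^*=\max_v\big(2v^\top g-v^\top\bar Hv\big)\le\sum_{i<j}g_{ij}^\top A_{ij}^{-1}g_{ij}.$$

**Second step.** Fix $i<j$ and a basis in which $H_j=I$ and $H_i=\operatorname{diag}(\eta_l)$. Let $x_l$ be the coordinates of $\theta_j-\theta_i$. Then $\sum_lx_l^2=\Delta_{ji}$, $\sum_l\eta_lx_l^2=\Delta_{ij}$, and
$$g_{ij}^\top A_{ij}^{-1}g_{ij}=\sum_lx_l^2\,\varphi(\eta_l),\qquad\varphi(\eta)=\frac{(\mu_i\lambda_j\eta-\mu_j\lambda_i)^2}{\pi_{ij}\eta+\pi_{ji}} .$$
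The function $\varphi$ is the square of an affine function divided by a positive affine function, so it is convex. On $[1/M,M]$ it lies below its chord:
$$\varphi(\eta)\le\frac{M\eta-1}{M^2-1}\,\varphi(M)+\frac{M-\eta}{M^2-1}\,M\varphi(1/M).$$
Summing with weights $x_l^2$ gives exactly the terms $(i,j)$ and $(j,i)$ of (3).

**Third step.** For uniform $\mu$, substituting $\lambda=\mu$ and $\pi_{ij}=1/(N(N-1))$ in (3) gives (4).

For $N=2$, necessarily $\pi_{12}=\mu_1$ and $\pi_{21}=\mu_2$. Put $m_1=M\mu_1+\mu_2$ and $m_2=\mu_1+M\mu_2$. The right side of (3) becomes
$$w_1\Big(\lambda_2-\frac{\mu_2}{m_1}\Big)^2+w_2\Big(\lambda_2-\frac{M\mu_2}{m_2}\Big)^2,\qquad w_1=m_1\frac{M\Delta_1-\Delta_2}{M^2-1},\quad w_2=m_2\frac{M\Delta_2-\Delta_1}{M^2-1}.$$
We may assume $\theta_1\neq\theta_2$, since otherwise the gap is zero. The weights $w_1,w_2$ are nonnegative. The two centres lie in $[0,1]$ and differ by $\delta=\mu_1\mu_2(M^2-1)/(m_1m_2)$. The minimum over $\lambda$ is therefore $w_1w_2\delta^2/(w_1+w_2)$. Since $w_1+w_2=\mu_1\Delta_1+\mu_2\Delta_2$ and $m_1m_2=M+\mu_1\mu_2(M-1)^2$, this is the right side of (1). ∎

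## C Guarantees with non-quadratic rewards

### C.1 An inequality in two directions

**Lemma 1.** *Let $f$ be $C^2$ on $\mathbb R^d$ with bounded Hessian, $f(0)=0$ and $\nabla f(0)=0$. Let $Q^+(v)$ and $Q^-(v)$ be the supremum and infimum over $x$ of $\frac12v^\top\nabla^2f(x)v$. Then for $0<\alpha<1<\beta$ and all $a,z\in\mathbb R^d$,*
$$f(a)-\alpha\beta f(z)\le\frac{\beta\,Q^+(a-\alpha z)-\alpha\,Q^-(\beta z-a)}{\beta-\alpha}.$$

*Proof.* Put $u=(\beta z-a)/(\beta-\alpha)$ and $v=(a-\alpha z)/(\beta-\alpha)$, so that $z=u+v$ and $a=\alpha u+\beta v$. The function
$$h(x,y)=f(xu+yv)-x^2Q^-(u)-y^2Q^+(v)$$
is convex in $x$ and concave in $y$. It vanishes at the origin together with its gradient. Hence $h(\alpha,0)\ge0$ and $h(0,1)\le0$.

Concavity in $y$ gives $h(\alpha,\beta)\le\beta h(\alpha,1)-(\beta-1)h(\alpha,0)\le\beta h(\alpha,1)$. Convexity in $x$ gives $h(\alpha,1)\le\alpha h(1,1)+(1-\alpha)h(0,1)\le\alpha h(1,1)$. Thus $h(\alpha,\beta)\le\alpha\beta h(1,1)$, which reads
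$$f(a)-\alpha\beta f(z)\le(\beta-\alpha)\big(\beta Q^+(v)-\alpha Q^-(u)\big).$$
The claim follows because $Q^\pm$ are homogeneous of degree two. ∎

We apply Lemma 1 to $f_i(x)=L_i(\theta_i+x)$, and write $Q_i^\pm$ for its curvature bounds. Note that $L_\mu(\bar\theta_\mu)=\sum_i\mu_if_i(a_i)$ and $L^*_\mu=\sum_i\mu_if_i(z_i)$.

For $s_i\in(0,1)$, put $\epsilon_i=s_i(M-1)$, $\alpha_i=1-\epsilon_i/M$ and $\beta_i=1+\epsilon_i$. Then $\alpha_i\beta_i=K(s_i)$ and $\beta_i-\alpha_i=s_i(M^2-1)/M$. Lemma 1 becomes
$$f_i(a_i)-K(s_i)f_i(z_i)\le\frac{M}{s_i(M^2-1)}\Big[\frac{\beta_i}{M^2}Q_i^+(\epsilon_ia_i-M\alpha_ip)-\alpha_iQ_i^-(\epsilon_ia_i+\beta_ip)\Big].\tag{9}$$

### C.2 Proof of Theorem 3

*Proof.* If $\mu$ is a vertex, both sides vanish, so assume $t<1$. After a linear change of variables, $H=I$. Then $Q_i^+(v)\le M|v|^2$ and $Q_i^-(v)\ge|v|^2$ in the Euclidean norm. Substitute these bounds in (9) and expand, using $\beta_i-M\alpha_i=(2s_i-1)(M-1)$:
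$$(M+1)\big[f_i(a_i)-K(s_i)f_i(z_i)\big]\le(2s_i-1)\Big[s_i(M-1)^2|a_i|^2-\frac{MK(s_i)}{s_i}|p|^2\Big]-4MK(s_i)\,a_i^\top p .$$
We will take every $s_i$ in $\{t,1-t\}$, so that $K(s_i)=K(t)$, and sum with weights $\mu_i$. The terms $a_i^\top p$ then cancel.

If $t=1/2$, all $s_i=1/2$ and nothing else remains.

If $t>1/2$, say $t=\mu_1$, take $s_1=t$ and $s_i=1-t$ for $i>1$. The terms in $|p|^2$ cancel, because $\sum_i\mu_i(2s_i-1)/s_i=(2t-1)+(1-2t)=0$. What remains is
$$(2t-1)(M-1)^2\Big[t^2|a_1|^2-(1-t)\sum_{i>1}\mu_i|a_i|^2\Big].$$
This is nonpositive by Cauchy–Schwarz, since $ta_1=-\sum_{i>1}\mu_ia_i$ and $\sum_{i>1}\mu_i=1-t$. ∎

### C.3 Proof of Theorem 4

*Proof.* We prove the two bounds in (5) in turn, and then treat $N=2$.

**First step.** Put $H_i=\frac12\int_0^1\nabla^2L_i(\theta_i+sz_i)\,ds$ and $\tilde L_i=\|\cdot-\theta_i\|_{H_i}^2$. These quadratics satisfy Assumption 1. Since $\nabla\tilde L_i(\theta^*)=\nabla L_i(\theta^*)$, the point $\theta^*$ also minimizes $\tilde L_\mu$.

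We have $\kappa^{-1}H_i\preceq\frac12\nabla^2L_i\preceq\kappa H_i$ everywhere. Taylor's formula at $\theta^*$, then Theorem 1, then Taylor's formula at each $\theta_i$ give
$$L_\mu(\bar\theta_\mu)-L_\mu^*\le\kappa\big(\tilde L_\mu(\bar\theta_\mu)-\tilde L_\mu(\theta^*)\big)\le\kappa\,(C(\mu)-1)\,\tilde L_\mu(\theta^*)\le\kappa^2(C(\mu)-1)\,L_\mu^* .$$

**Second step.** Put
$$\beta=\frac{1+\gamma M}{1+\gamma},\qquad\alpha=\frac\beta M,\qquad\epsilon=1-\alpha .$$
Then $0<\alpha<1<\beta$ and $\beta-1=M\gamma\epsilon$. The product $\alpha\beta$ is the second constant in (5). Moreover,
$$a_i-\alpha z_i=\epsilon a_i-\alpha p,\qquad \beta z_i-a_i=M(\gamma\epsilon a_i+\alpha p).$$
By Lemma 1, it suffices to prove
$$\sum_i\mu_i\|\epsilon a_i-\alpha p\|^2_{E_i}\le M\sum_i\mu_i\|\gamma\epsilon a_i+\alpha p\|^2_{F_i}\tag{10}$$
whenever $E_i$ and $F_i$ are values of $\frac12\nabla^2L_i$ at arbitrary points.

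Let $v_{ij}=\epsilon a_i-\gamma\epsilon a_j-\alpha p$. Sum the inequalities $\|v_{ij}\|^2_{E_i}\le M\|v_{ij}\|^2_{F_j}$ over all $i,j$ with weights $\mu_i\mu_j$. Using $\sum_i\mu_ia_i=0$, we get
$$\sum_i\mu_i\|\epsilon a_i-\alpha p\|^2_{E_i}+\gamma^2\epsilon^2V_E\le M\sum_i\mu_i\|\gamma\epsilon a_i+\alpha p\|^2_{F_i}+M\epsilon^2V_F .$$
Here $V_E=\sum_{i,j}\mu_i\mu_j\|a_j\|^2_{E_i}$, and $V_F$ is defined in the same way from the $F_i$. Since $F_i\preceq\kappa E_i$, we have $MV_F\le\gamma^2V_E$. This proves (10).

**Third step.** Let $N=2$ and $\mu_1,\mu_2>0$; the vertex case is trivial. Take $s_i=\mu_i$ in (9), so that $K(s_1)=K(s_2)=C(\mu)$. For $\{i,j\}=\{1,2\}$, we have $M\alpha_i=\beta_j$ and $\epsilon_ia_i=-\epsilon_ja_j$. With $u_j=\epsilon_ja_j+\beta_jp$, it follows that $\epsilon_ia_i-M\alpha_ip=-u_j$. Summing (9) with weights $\mu_i$ gives
$$L_\mu(\bar\theta_\mu)-C(\mu)L_\mu^*\le\frac{\alpha_2\big[Q_1^+(u_2)-MQ_2^-(u_2)\big]+\alpha_1\big[Q_2^+(u_1)-MQ_1^-(u_1)\big]}{M^2-1}.$$
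Both brackets are nonpositive by Assumption 3. ∎

## D Proof of Corollary 1

*Proof.* We use the minimax theorem [18]: if $\Psi$ is continuous on a product of two compact convex sets, convex in its first argument and concave in its second, then $\min\max\Psi=\max\min\Psi$.

Fix $\theta$, and define on $\mathcal S_N\times\mathcal S_N$
$$\Psi(\lambda,\mu)=\sum_i\mu_i\big(L_i(\bar\theta_\lambda)-CL_i(\theta)\big).$$
This function is convex in $\lambda$ and linear in $\mu$. By Theorem 1, 3 or 4, we have $\Psi(\mu,\mu)\le CL^*_\mu-CL_\mu(\theta)\le0$ for every $\mu$. Hence $\min_\lambda\max_\mu\Psi=\max_\mu\min_\lambda\Psi\le0$. Take a minimizing $\lambda$ and let $\mu$ range over the vertices to obtain the claim.

Conversely, suppose the claim holds with a constant $C$. Applying it to $\theta^*$ and summing with weights $\mu_i$ gives $\min_\lambda L_\mu(\bar\theta_\lambda)\le CL_\mu^*$. For uniform $\mu$, Section 3.1 forces $C\ge C_N$ under Assumption 1, and Section 3.3 forces $C\ge C_2$ under Assumption 2. ∎
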